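\documentclass{llncs}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{thmtools,thm-restate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\unit}[1]{\mathbf{e}_{#1}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{Circuits under Generic Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A polyhedron inherits its edge directions from every pointed extension, but it need not inherit its other circuits. Borgwardt and Brugger proved that a pointed polyhedron inherits all circuits from all extensions exactly when each of its circuits is an edge direction. Their proof classifies the circuits of a disjunctive program. We give a short proof that uses one explicit polyhedron and a generic projection. It treats bounded and unbounded polyhedra together, and it shows more: every pointed polyhedron has a single extension from which it inherits only its edge directions. We also give shorter proofs of their theorems on counterexamples, and remove the non-degeneracy assumption from their result on projections of a given polyhedron.
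\end{abstract}

\section{Introduction}

Writing a polyhedron $P$ as a linear image of another polyhedron $Q$ is a standard way to obtain smaller linear programs (see, e.g., \cite[Chapter 4]{ccz}). The circuits, or elementary vectors \cite{roc}, of a polyhedron generalize its edge directions, and they are the steps allowed in circuit augmentation \cite{dhl} and in the study of circuit diameters \cite{bfh}. Edge directions of $P$ lift to edge directions of $Q$. Borgwardt and Brugger \cite{bb} showed that circuits need not lift to circuits, and they settled the following question:

\begin{center}\textit{For which $P$ do all circuits lift, no matter which $Q$ is chosen?}\end{center}

\noindent The answer is that $P$ must have no circuits besides its edge directions. The purpose of this paper is a simpler proof of this characterization. We compare the two proofs in Section~\ref{sec:motivation}, fix terminology in Section~\ref{sec:definitions}, and state the results in Section~\ref{sec:outline}.

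\subsection{Motivation}\label{sec:motivation}

Given a vector $g$ that is not an edge direction of $P$, the task is to find an extension in which no circuit projects to $g$. If $P$ is a polytope, the simplex on its vertices works unless $g$ is parallel to the difference of two non-adjacent vertices.

The proof in \cite[Section 4.2]{bb} shows that these exceptional pairs are disjoint and surrounds each of them with a thin parallelogram. It separates the parallelograms and the remaining vertices by hyperplanes parallel to $g$, and joins the pieces by Balas's formulation for a union of polyhedra \cite{bal}. It then determines all circuits of that formulation, using a lemma on basic solutions and a result on Cartesian products \cite{bsy}. A second step handles unbounded polyhedra. We know of no other proof. (Our comparisons and theorem numbers refer to the arXiv version of \cite{bb}; we have not seen the full text of the related thesis \cite{bru}.)

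We keep two ideas from \cite{bb}. One is that the midpoint of two non-adjacent vertices can be moved sideways within $P$, which is where the parallelograms come from. The other, used there for a different theorem \cite[Theorem 5]{bb}, is to play infinitely many projections against finitely many circuits. Our contribution is to give every non-adjacent pair one extra variable, in a polyhedron that does not depend on $g$, and to make the sideways moves \emph{parameters of the projection}. A circuit that uses an extra variable then misses $g$ for generic parameters, so we never have to find these circuits. All other circuits project to edge directions. Disjunctive programming, the classification of circuits, the separation argument, and the separate unbounded case are no longer needed.

\subsection{Notation and Definitions}\label{sec:definitions}

All polyhedra are nonempty. We write $\unit{i}$ for unit vectors and $\supp$ for the set of nonzero positions of a vector. We use only textbook facts about faces of polyhedra \cite{ccz,zie}.

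\paragraph{Circuits.}
Let $Q=\{x : Ax=b,\ Bx\le d\}$ be \emph{pointed}, i.e., contain no line. A nonzero $f\in\ker(A)$ is a \emph{circuit} of this description if $\supp(Bf)$ is inclusion-minimal among all nonzero vectors of $\ker(A)$. As in \cite{bb}, $\C(Q)$ is the set of circuits of a minimal description, in which the equations define $\aff(Q)$ and there is one inequality per facet. The set $\E(Q)$ of \emph{edge directions} consists of the nonzero vectors parallel to a bounded or unbounded edge. The directions of the unbounded edges are those of the extreme rays of the recession cone.

\paragraph{Extensions.}
An \emph{extension} of a pointed polyhedron $P$ is a pair $(Q,\pi)$, where $Q$ is a pointed polyhedron, $\pi$ is linear, and $\pi(Q)=P$. A circuit of $P$ is \emph{inherited} if it lies in $\pi(\C(Q))$. Pointedness of $Q$ has to be understood in \cite[Theorems 4 and 6]{bb} as well: the circuits of $P\times\R$ all project to $\zero$, so not even edge directions would be inherited from it.

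\subsection{Contributions and Outline}\label{sec:outline}

Our main contribution is a new proof of the following result, which is \cite[Theorem 4]{bb}.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
A pointed polyhedron $P$ satisfies $\C(P)\subseteq\pi(\C(Q))$ for every extension $(Q,\pi)$ if and only if $\C(P)=\E(P)$.
\end{restatable}

In \cite[Theorem 6]{bb}, one direction is excluded at a time. Our argument excludes any finite number of directions at once.

\begin{restatable}{theorem}{thmavoid}\label{thm:avoid}
Let $P\subseteq\R^n$ be a pointed polyhedron, and let $G\subseteq\R^n\setminus\{\zero\}$ be a finite set disjoint from $\E(P)$. Then $P$ has an extension $(Q,\pi)$ with $G\cap\pi(\C(Q))=\emptyset$. If $P$ is a polytope, then $Q$ can be taken to be a polytope.
\end{restatable}

After two standard lemmas in Section~\ref{sec:prelim}, we prove both theorems in Section~\ref{sec:main}.

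Section~\ref{sec:counter} is independent of that proof and treats the remaining theorems of \cite{bb}. We first verify the minimal counterexamples of \cite[Theorem 1]{bb} without induction.

\begin{restatable}{theorem}{thmsmall}\label{thm:small}
Let $m>n\ge3$. There is a full-dimensional pointed polyhedron $P\subseteq\R^n$ with an extension $(Q,\pi)$, where $Q\subseteq\R^m$ is full-dimensional and simple, such that $\C(P)\cap\pi(\C(Q))=\E(P)\ne\C(P)$. One can take for $P$ a cone with $n+1$ facets and $n+1$ extreme rays, or a polytope with $n+2$ facets and $n+2$ vertices.
\end{restatable}

Next, a simpler example gives the exponential gap of \cite[Theorem 2]{bb}, with $2n-2$ in place of $O(n^2)$.

\begin{restatable}{theorem}{thmmany}\label{thm:many}
For $n\ge3$, some pointed cone in $\R^n$ with at least $2^{n-2}$ circuits up to scaling has an extension with only $2n-2$ circuits up to scaling.
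\end{restatable}

Finally, a generic projection proves \cite[Theorem 5]{bb} without its hypothesis that $Q$ has a non-degenerate vertex.

\begin{restatable}{theorem}{thmany}\label{thm:any}
For every pointed polyhedron $Q$ of dimension $m\ge4$, there is a linear map $\pi$ to $\R^{m-1}$ such that $\pi(Q)$ is pointed and full-dimensional, and $\C(\pi(Q))\not\subseteq\pi(\C(Q))$.
\end{restatable}

\section{Preliminaries}\label{sec:prelim}

Both lemmas in this section are well known, and we prove them for completeness. The first is the usual test for circuits.

\begin{lemma}\label{lem:test}
Let $Q=\{x: Ax=b,\ Bx\le d\}$ be pointed. A nonzero $f\in\ker(A)$ is a circuit of this description if and only if every $h\in\ker(A)$ with $\supp(Bh)\subseteq\supp(Bf)$ is a multiple of $f$. In particular, there are finitely many circuits up to scaling. Every $f\in\C(Q)$ is a circuit of every description of $Q$.
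\end{lemma}
\begin{proof}
Let $f$ be a circuit and $h$ as stated. Since $Q$ is pointed, $Bf\ne\zero$. For a suitable $t$, the support of $B(h-tf)$ is then strictly contained in that of $Bf$, so $h=tf$. The converse is immediate. Thus a circuit is determined up to scaling by $\supp(Bf)$.

Now let $f\in\C(Q)$, and let $h$ be as in the test for an arbitrary description. The rows of $B$ that are tight on all of $Q$ vanish on $f$ and hence on $h$, so $h$ is parallel to $\aff(Q)$. Each facet is defined by a row of $B$, so $h$ is parallel to every facet to which $f$ is parallel. The test for a minimal description gives $h\in\R f$. \qed
\end{proof}

The line through an edge is cut out of $\aff(Q)$ by the hyperplanes of the facets containing that edge. Hence the test shows that $\E(Q)\subseteq\C(Q)$.

\begin{lemma}\label{lem:edge}
If $(Q,\pi)$ is an extension of $P$, then $\E(P)\subseteq\pi(\C(Q))$.
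\end{lemma}
\begin{proof}
For an edge $e$ of $P$, the set $F=Q\cap\pi^{-1}(e)$ is a face of $Q$ on which $\pi$ is not constant. The edge directions at a vertex of $F$ span the linear space parallel to $F$. So one of them has a nonzero image, and this image is parallel to $e$. \qed
\end{proof}

\section{Inheritance from Every Extension}\label{sec:main}

In this section, we prove Theorem~\ref{thm:avoid} and deduce Theorem~\ref{thm:main}. We first define $Q$ and then choose $\pi$.

\subsection{The Extension Polyhedron}

Write $P=\conv(V)+\cone(R)$, where $V$ is the set of vertices and $R$ contains one generator of each extreme ray of the recession cone. Let $W$ be the disjoint union of $V$ and $R$, and let $N$ be the set of unordered pairs of distinct non-adjacent vertices. Define $Q$ as the set of all $(\lambda,y)\in\R^W\times\R^N$ with
\begin{equation}\label{eq:Q}
  \sum_{v\in V}\lambda_v=1,
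  \qquad
  \lambda_w\ \ge \sum_{p\in N:\,w\in p}|y_p| \quad\text{for all } w\in W.
\end{equation}
The constraint for $w$ stands for the linear inequalities $\lambda_w\ge\sum_{p\ni w}\pm y_p$ with all choices of signs. We call them \emph{block $w$}. If $w$ lies in no pair, as is the case for $w\in R$, the block is just $\lambda_w\ge0$. Since $\lambda$ is nonnegative and bounds $y$, the polyhedron $Q$ is pointed, and it is bounded if $R=\emptyset$.

We need only one fact about its circuits.

\begin{lemma}\label{lem:flat}
If $(\lambda,\zero)\in\C(Q)$, then $\sum_{w\in W}\lambda_w w\in\E(P)$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:test} to the description \eqref{eq:Q}. Whenever $\lambda_w\ne0$, every row of block $w$ is nonzero on $(\lambda,\zero)$.

If $\lambda_r\ne0$ for some $r\in R$, the test with $h=(\unit{r},\zero)$ shows that $\lambda$ is a multiple of $\unit{r}$, and we are done. Otherwise, since $\sum_{v\in V}\lambda_v=0$, there are two vertices $u,v$ with $\lambda_u,\lambda_v\ne0$. The test with $h=(\unit{u}-\unit{v},\zero)$ shows that $\lambda$ is a multiple of $\unit{u}-\unit{v}$. Suppose that $p=\{u,v\}\in N$. The variable $y_p$ occurs only in blocks $u$ and $v$, so $h=(\zero,\unit{p})$ is a multiple of $(\lambda,\zero)$, too. This is impossible, so $u$ and $v$ are adjacent. \qed
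\end{proof}

\subsection{The Projection Map}

The remaining circuits are handled by the choice of $\pi$.

\thmavoid*

\begin{proof}
For $p=\{u,v\}\in N$, consider the convex set
\[
  Z_p:=\Bigl\{z_p\in\R^n : \frac{u+v+z_p}{2}\in P \text{ and } \frac{u+v-z_p}{2}\in P\Bigr\}.
\]
The face of $P$ that has $(u+v)/2$ in its relative interior contains $u$ and $v$ and is not an edge. Hence $\dim(Z_p)\ge2$. For $z$ in the convex set $Z:=\prod_{p\in N}Z_p$, let
\[
  \pi_z(\lambda,y):=\sum_{w\in W}\lambda_w w+\sum_{p\in N}y_p z_p .
\]
Each $\pi_z$ maps the polyhedron $Q$ from \eqref{eq:Q} onto $P$. Indeed, the points of $Q$ with $y=\zero$ already cover $P$, and for every $(\lambda,y)\in Q$,
\[
  \pi_z(\lambda,y)
  =\sum_{w\in W}\Bigl(\lambda_w-\sum_{p\ni w}|y_p|\Bigr)w
  +\sum_{p=\{u,v\}\in N}2|y_p|\cdot\frac{u+v+\sgn(y_p)z_p}{2}
\]
is a convex combination of points of $P$ plus an element of $\cone(R)$.

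Fix $f=(\lambda,y)\in\C(Q)$ and $g\in G$. The condition $\pi_z(f)\in\R g$ defines an affine subspace of parameters $z$, and this subspace does not contain $Z$. If $y=\zero$, it is empty by Lemma~\ref{lem:flat}. If some $y_p\ne0$, then varying $z_p$ alone within $Z_p$ moves $\pi_z(f)$ through a set of dimension at least two, which does not fit in the line $\R g$.

Up to scaling of $f$, there are finitely many pairs $(f,g)$. Finitely many subsets of lower dimension cannot cover $Z$, so some $z\in Z$ avoids all these subspaces. Then $(Q,\pi_z)$ is the desired extension. \qed
\end{proof}

The characterization follows at once.

\thmmain*

\begin{proof}
If $\C(P)=\E(P)$, all circuits are inherited by Lemma~\ref{lem:edge}. For the converse, let $G$ contain one representative of each direction in $\C(P)\setminus\E(P)$. Theorem~\ref{thm:avoid} and Lemma~\ref{lem:edge} give an extension with
\begin{equation}\label{eq:only}
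  \C(P)\cap\pi(\C(Q))=\E(P).
\end{equation}
If all circuits are inherited from this extension, then $\C(P)=\E(P)$. \qed
\end{proof}

\section{Counterexamples Revisited}\label{sec:counter}

We now turn to counterexamples with prescribed features. We use without comment that affine isomorphisms preserve circuits, as they carry minimal descriptions to minimal descriptions.

\subsection{Minimal Counterexamples}

The following examples are those of \cite[Section 3.1]{bb}. In slack coordinates, the circuits of the cone can be read off from a single equation.

\thmsmall*

\begin{proof}
Identify $\R^n$ with the hyperplane $s_1+s_2=s_3+s_4$ in $\R^{n+1}$, and let $K$ be the full-dimensional cone $s\ge\zero$ in it. Each inequality can be the only tight one, so $K$ has $n+1$ facets. Its circuits are the support-minimal nonzero solutions of the equation. Up to scaling, they are $\unit1-\unit2$, $\unit3-\unit4$, and the $n+1$ nonnegative vectors
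\[
  \unit{i}+\unit{j}\quad(i\in\{1,2\},\ j\in\{3,4\}),
  \qquad \unit{k}\quad(5\le k\le n+1),
\]
which generate the extreme rays. Scale these generators so that $\ell(s):=s_2+\dots+s_{n+1}$ equals $1$ on each. Let $\pi$ map the unit vectors of $\R^m$ onto them, with repetitions if $m>n+1$. Then $\pi(\R^m_{\ge0})=K$ and $\pi(\C(\R^m_{\ge0}))=\E(K)$, which misses the circuit $\unit1-\unit2$.

For the bounded case, let $Q=\conv\{\zero,\unit1,\dots,\unit{m}\}$. Then $P=\pi(Q)=\{s\in K:\ell(s)\le1\}$ has $n+2$ facets and $n+2$ vertices. The circuits of the simplex $Q$ map to multiples of differences of vertices of $P$, hence to multiples of generators or into $\ker(\ell)$. The vector $\unit1-\unit2$ is of neither kind, and it remains a circuit of $P$ by Lemma~\ref{lem:test}.

Finally, $P$ is an iterated pyramid over the quadrilateral formed by the scaled vectors $\unit{i}+\unit{j}$. So the only non-adjacent pairs of vertices are the two diagonals of this quadrilateral. Their directions are not circuits: they have support $\{1,2,3,4\}$, whereas the direction of a side uses only three of these coordinates and lies in $\ker(\ell)$. Together with Lemma~\ref{lem:edge}, this gives \eqref{eq:only}. \qed
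\end{proof}

As observed in \cite{bb}, any two surjective linear maps $\R^m\to\R^n$ differ by an automorphism of $\R^m$. The bounded example therefore transfers to every non-injective linear map of rank at least three, which is the nontrivial part of \cite[Theorem 3]{bb}.

\subsection{An Exponential Gap}

The example in \cite[Section 3.2]{bb} is the cone over a truncated cross-polytope. The truncation can be omitted.

\thmmany*

\begin{proof}
The cone $P=\{(t,x)\in\R\times\R^{n-1}:\|x\|_1\le t\}$ is generated by the vectors $(1,\pm\unit{i})$, so the orthant $\R^{2n-2}_{\ge0}$ projects onto it. Its facets are given by $\sigma^\top x\le t$ for $\sigma\in\{\pm1\}^{n-1}$. For $\tau\in\{\pm1\}^{n-1}$, the vector $(n-3,\tau)$ is parallel to the $n-1$ facets for which $\sigma$ differs from $\tau$ in exactly one entry. These $\sigma$ are affinely independent, so the normals $(-1,\sigma)$ have rank $n-1$, and $(n-3,\tau)$ is a circuit. The $2^{n-2}$ choices with $\tau_1=1$ are pairwise non-parallel. \qed
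\end{proof}

\subsection{Projections of a Given Polyhedron}

For the last theorem, we project along a generic direction. Each facet of the image then comes from two facets of $Q$, and an inherited circuit parallel to it must come from a circuit parallel to both. This imposes too many conditions.

\thmany*

\begin{proof}
We may assume that $Q$ is full-dimensional in $\R^m$. Let $D$ be the normal cone at a vertex $v$. Its extreme rays are generated by the outer normals $a_1,\dots,a_q$ of the facets at $v$. Call $a_i$ and $a_j$ \emph{neighbors} if they generate a two-dimensional face of $D$. The cone $D$ is a cone over a polytope of dimension at least three. Such a polytope has two skew edges: take a $2$-face, an edge that leaves its plane at a vertex, and a side of the $2$-face that avoids this vertex. We may thus assume that $a_1,\dots,a_4$ are linearly independent and that $a_1,a_2$ as well as $a_3,a_4$ are neighbors.

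The vectors $w$ with $a_1^\top w,\,a_3^\top w>0>a_2^\top w,\,a_4^\top w$ form a nonempty open set. Put $c_{ij}:=(a_i^\top w)a_j-(a_j^\top w)a_i\in w^\perp$. We choose $w$ in this open set so that all $a_i^\top w\ne0$ and, for all $f\in\C(Q)$ and $i\ne j$,
\begin{equation}\label{eq:generic}
  c_{ij}^\top f=0\quad\Longrightarrow\quad a_i^\top f=a_j^\top f=0 .
\end{equation}
This excludes only finitely many hyperplanes, since $c_{ij}^\top f=w^\top\bigl((a_j^\top f)a_i-(a_i^\top f)a_j\bigr)$ and $a_i,a_j$ are linearly independent.

Let $\pi$ be the orthogonal projection onto $w^\perp\cong\R^{m-1}$. Then $P=\pi(Q)$ is full-dimensional, and its normal cone at $\pi(v)$ is $D\cap w^\perp$. As $w^\perp$ strictly separates $a_1$ from $a_2$, this cone has dimension $m-1$. So $\pi(v)$ is a vertex, and $P$ is pointed. Call $(i,j)$ \emph{crossing} if $a_i,a_j$ are neighbors and $a_i^\top w>0>a_j^\top w$. Since $w^\perp$ contains no $a_i$, the extreme rays of $D\cap w^\perp$ are generated by the vectors $c_{ij}$ of the crossing pairs. These vectors are therefore facet normals of $P$ and span $w^\perp$. As $a_1\notin w^\perp$, the normals $a_i$ that occur in crossing pairs span $\R^m$.

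Start with the crossing pairs $(1,2)$ and $(3,4)$, and add at most $m-4$ others so that the $a_i$ occurring in them span $\R^m$. Call the resulting set of pairs $I$. The vectors $c_{ij}$ with $(i,j)\in I$ have rank at most $m-2$. Add facet normals of $P$ until the rank is exactly $m-2$. A nonzero $g\in w^\perp$ orthogonal to all of them is a circuit of $P$ by Lemma~\ref{lem:test}. If $g=\pi(f)$ with $f\in\C(Q)$, then $c_{ij}^\top f=c_{ij}^\top g=0$ for all $(i,j)\in I$. By \eqref{eq:generic}, $f$ is orthogonal to a spanning set of $\R^m$, a contradiction. \qed
\end{proof}

If $\dim(Q)\le3$, a pointed image of $Q$ is either isomorphic to $Q$ or has dimension at most two, in which case all its circuits are edge directions. This completes the answer to question (Q3) of \cite{bb} in the pointed setting: all pointed images of $Q$ inherit their circuits from $Q$ if and only if $\dim(Q)\le3$.

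\section{Final Remarks}

By \eqref{eq:only}, every pointed polyhedron has an extension from which it inherits as few circuits as possible. The polyhedron in \eqref{eq:Q} depends only on the graph of $P$ and on $|R|$. It is in general larger than the one in \cite{bb}, which one recovers, up to affine isomorphism, by keeping in $N$ only the pairs parallel to a single direction $g$.

The exponentially many sign choices in \eqref{eq:Q} are only a convenience. The same proof works if block $w$ consists of $\lambda_w\ge0$ and $\lambda_w\ge\pm|V|\,y_p$ for all $p\ni w$, which gives $O(|V|^2+|R|)$ inequalities. We do not know whether \eqref{eq:only} can always be achieved with a number of facets polynomial in that of a smallest extension of $P$.

\end{document}
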